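\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Proof of Consistency for Bayesian Quantification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Class prevalences in an unlabeled data set can be inferred from the outputs of a black-box classifier whose errors are measured on labeled data.
Ziegler and Czy\.z proposed a Bayesian model for this task and gave a consistency theorem for its \emph{maximum a posteriori} estimate.
We derive this theorem from one application of Markov's inequality and the bound $\log x\le 2(\sqrt x-1)$, without studying the maximum likelihood estimate or inverting perturbed matrices.
The argument allows unbounded priors and arbitrarily unbalanced sample sizes, and it also yields a square-root rate of convergence.
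\end{abstract}

\section{Introduction}

Suppose that a hospital evaluates an imperfect diagnostic test on patients whose condition is known, and then uses it to screen a town.
The share of positive results in the town is a biased estimate of the share of ill people.
If the test has the same error rates in both groups, however, the hospital data can be used to remove the bias.
Estimating prevalences in this setting is called quantification under prior probability shift.

\citet{ZC} infer the error rates and the prevalences jointly, in a Bayesian model.
Their Theorem~2.1 says that the \emph{maximum a posteriori} (MAP) estimate recovers the true parameters when both data sets are large.
Their proof develops two lemmas on perturbed left inverses, argues that the maximum likelihood estimate is consistent, and then argues that the MAP estimate is close to it.

We show that it is easier not to locate either maximizer.
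All we use about a MAP estimate is that its posterior density is at least the posterior density of the true parameter.
This note contributes the following:
\begin{enumerate}
\item We give a short and complete proof of the theorem. Its only probabilistic ingredients are the variance of a binomial count and Markov's inequality.
\item The same lines show that the error is of order $\min(N,N')^{-1/2}$, where $N$ and $N'$ are the two sample sizes.
\item We determine for which priors a MAP estimate exists with high probability, a point left implicit in the original statement.
\end{enumerate}

\section{Bayesian Quantification}

\subsection{The Discrete Model}

We recall the model of \citet{ZC}.
Each object has a label $Y\in\{1,\dots,L\}$ and a classifier output $C\in\{1,\dots,K\}$.
The label has distribution $\pi$ in the labeled population and $\pi'$ in the unlabeled one.
Both populations share the matrix $\varphi_{lk}=P(C=k\mid Y=l)$.
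The parameter $\theta=(\pi,\pi',\varphi)$ has a prior density $p$ on
\[
\Theta=\Delta^{L-1}\times\Delta^{L-1}\times(\Delta^{K-1})^L,
\]
where $\Delta^{L-1}$ is the open simplex of probability vectors with $L$ positive entries.
We observe $N$ independent pairs $(Y,C)$ from the labeled population and, independently, $N'$ independent outputs $C$ from the unlabeled one.

Every observation falls into one of $d=LK+K$ \emph{cells}: a pair $(l,k)$ if it is labeled, and a value $k$ if it is not.
The cell probabilities $q$ and the expected counts $m$ are the following functions of $\theta$:
\[
q_{lk}=\pi_l\varphi_{lk},\qquad m_{lk}=Nq_{lk},
\qquad\qquad
q_k=\sum_l\pi'_l\varphi_{lk},\qquad m_k=N'q_k.
\]
We let the index $i$ run over all $d$ cells.
Note that $\sum_i m_i=N+N'$ for every $\theta$.

If $n_i$ observations fall into cell $i$, the posterior density is proportional to
\[
g_n(\theta)=p(\theta)\prod_i q_i(\theta)^{n_i}.
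\]
A MAP estimate is any maximizer of $g_n$ over $\Theta$.
Throughout, a star marks a quantity evaluated at the true parameter $\theta^*$, and $\|\cdot\|$ is the Euclidean norm.

\subsection{Asymptotic Guarantees}
\label{sec:guarantees}

The following theorem is proved in Appendix~\ref{app:proof}.

\begin{theorem}
\label{thm:main}
Let the data be drawn from the model with parameter $\theta^*\in\Theta$, where $\varphi^*$ has rank $L$, and let $p$ be continuous and strictly positive on $\Theta$.
For all $\delta,\varepsilon>0$ there is an $N_0$ such that, whenever $N,N'\ge N_0$, the following hold with probability at least $1-\delta$:
\begin{enumerate}
\item[(a)] every MAP estimate $\hat\theta$ satisfies $\|\hat\theta-\theta^*\|<\varepsilon$;
\item[(b)] a MAP estimate exists, provided that $g_r$ is bounded for at least one count vector $r\in\{0,1,2,\dots\}^d$.
\end{enumerate}
\end{theorem}

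Part (a) is the theorem of \citet{ZC}, with no added hypothesis and no condition on the ratio $N/N'$.

Part (b) is a supplement.
Its proviso holds for every bounded prior, with $r=0$.
It cannot be weakened, because when it fails no data set has a MAP estimate at all.
This does happen for some continuous positive priors.
For example, take $L\ge2$ and $p\propto(\pi'_1)^{-1/2}$, and let $\pi'_1\to0$ with $\pi$ and $\varphi$ fixed.
Since $q_k\ge\min_l\varphi_{lk}>0$, we have $g_n\to\infty$ whatever the counts are.

\section{Connections to Prior Work}

The closest work is Appendix~B of \citet{ZC}; we refer to the arXiv version.
That proof has four parts: continuity of the left inverse, stability of perturbed linear systems, consistency of maximum likelihood, and the passage to the MAP estimate.
We replace the first two by the three identities in Lemma~\ref{lem:identify}, which need the rank of the true matrix only.
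We replace the last two, which are sketched there, by inequality~\eqref{eq:key}.
The original passage to the MAP estimate bounds the log-prior on a large compact set, so it needs a further argument that the maximizer lies in this set.
Our inequality holds on all of $\Theta$, and no such localization is required.

The ingredients we use are classical.
Controlling the cell probabilities first and the parameters second is the plan of \citet{Rao} and \citet{Birch} for maximum likelihood from one multinomial sample.
Comparing an estimate with the truth through $\log x\le2(\sqrt x-1)$ is the ``basic inequality'' method for Hellinger consistency \citep{vdG}, and \eqref{eq:key} is a two-sample version of it.
On a finite set of cells, the empirical process in that method is just an inner product with the vector of Pearson residuals, so entropy bounds and uniform laws of large numbers are unnecessary.
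Absorbing a fixed count vector into the prior is a variant of the device of imposing regularity conditions on a block of observations \citep{KW,Perlman}.
The last identity in Lemma~\ref{lem:identify} is the usual perturbation identity for a linear system, here the one underlying black-box shift estimation \citep{Lipton}.

For label shift, \citet{Garg} prove consistency of maximum likelihood through metric entropy, and \citet{Lecestre} obtains deviation bounds through $\rho$-estimation.
Both plug in a given predictor or given class-conditional distributions, whereas here $\varphi$ is estimated jointly with $\pi'$ and under a prior.
In a more general setting, \citet{FLR} discuss how an unbounded prior density can trap the posterior mode.

\section{Discussion}

The proof is short because it works with counts and never divides the log-posterior by the sample size.
An argument based on the law of large numbers leaves an error $o(N+N')$ in the log-likelihood, which can exceed the whole contribution of the smaller sample.
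In the coordinates $\sqrt{m_i}$, the sampling noise and the prior each move the estimate by a bounded amount, so both samples and the prior are handled at once.
The resulting bound \eqref{eq:rate} gives
\[
\|\hat\theta-\theta^*\|=O_P\big(\min(N,N')^{-1/2}\big).
\]
We have not optimized the dependence on $\delta$, $L$, or $K$.
Like the original theorem, the result concerns the mode of the posterior in a correctly specified model.

\appendix

\section{Proof of Asymptotic Consistency}
\label{app:proof}

We begin by checking that the cell probabilities control the parameter.

\begin{lemma}
\label{lem:identify}
There is a constant $\kappa$, depending only on $\theta^*$, such that $\|\theta-\theta^*\|\le\kappa\max_i|q_i-q_i^*|$ for all $\theta\in\Theta$.
\end{lemma}

\begin{proof}
By the definition of $q$,
\begin{align*}
\pi_l-\pi_l^*&=\textstyle\sum_k(q_{lk}-q_{lk}^*),\\
\pi_l^*(\varphi_{lk}-\varphi_{lk}^*)&=(q_{lk}-q_{lk}^*)-\varphi_{lk}(\pi_l-\pi_l^*),\\
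\textstyle\sum_l\varphi_{lk}^*(\pi'_l-\pi_l'^*)&=(q_k-q_k^*)-\textstyle\sum_l\pi'_l(\varphi_{lk}-\varphi_{lk}^*).
\end{align*}
The coefficients $\varphi_{lk}$ and $\pi'_l$ on the right lie in $[0,1]$.
On the left, $\pi_l^*>0$ and the fixed linear map $(\varphi^*)^T$ is injective.
Hence the three lines bound, in turn, $\pi-\pi^*$, $\varphi-\varphi^*$, and $\pi'-\pi'^*$ by constant multiples of $\max_i|q_i-q_i^*|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $g_r$ is unbounded for every count vector $r$, there are no MAP estimates and nothing to prove.
So fix $r$ with $g_r$ bounded (for a bounded prior, $r=0$), and set
\[
c=\log\frac{\sup g_r}{g_r(\theta^*)},\qquad
t=\sqrt{2d/\delta},\qquad
z_i=\frac{n_i-r_i-m_i^*}{\sqrt{m_i^*}}.
\]
The constants $c\ge0$ and $t$ do not depend on $N$ or $N'$.
We first bound the residuals $z$, and then show that this confines every parameter whose posterior density is at least that of $\theta^*$.

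\medskip\noindent\textbf{Step 1: the residuals are bounded.}
All $q_i^*$ are positive, so for $N_0$ large we have $m_i^*>\max(r_i^2,t^2)$ for every $i$.
The count $n_i$ is binomial, with mean $m_i^*$ and variance at most $m_i^*$.
Hence $\mathbb E z_i^2\le1+r_i^2/m_i^*\le2$, and Markov's inequality for $\|z\|^2$ gives $\|z\|\le t$ with probability at least $1-\delta$.
We work on this event from now on.
On it,
\[
n_i-r_i=\sqrt{m_i^*}\,\big(\sqrt{m_i^*}+z_i\big)>0.
\]

\medskip\noindent\textbf{Step 2: comparison with the truth.}
Take any $\theta$ with $g_n(\theta)\ge g_n(\theta^*)$, and put $u_i=\sqrt{m_i}-\sqrt{m_i^*}$.
Then
\begin{equation}
\label{eq:key}
-c\;\le\;\sum_i(n_i-r_i)\log\frac{m_i}{m_i^*}
\;\le\;2\sum_i\big(\sqrt{m_i^*}+z_i\big)u_i
\;=\;2\langle z,u\rangle-\|u\|^2.
\end{equation}
The first inequality holds because $g_n=g_r\prod_iq_i^{n_i-r_i}$ and $q_i/q_i^*=m_i/m_i^*$.
The second is $\log x\le2(\sqrt x-1)$ at $x=m_i/m_i^*$.
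The equality holds because $\sum_i\big(u_i^2+2\sqrt{m_i^*}\,u_i\big)=\sum_i(m_i-m_i^*)=0$.

Inequality \eqref{eq:key} says that $\|u-z\|^2\le\|z\|^2+c$, so $\|u\|\le2t+\sqrt c$.
Also, $|q_i-q_i^*|\le2\big|\sqrt{q_i}-\sqrt{q_i^*}\big|\le2|u_i|/\sqrt{\min(N,N')}$.
By Lemma~\ref{lem:identify},
\begin{equation}
\label{eq:rate}
\|\theta-\theta^*\|\le\frac{2\kappa\,(2t+\sqrt c)}{\sqrt{\min(N,N')}},
\end{equation}
which is less than $\varepsilon$ for $N_0$ large.
Every MAP estimate satisfies $g_n(\hat\theta)\ge g_n(\theta^*)$, so (a) follows.\footnote{If $p$ is continuous on the closed simplices and one maximizes over those, the same proof applies with $r=0$. The lemma holds there unchanged. Since all $n_i>0$, the condition $g_n(\theta)\ge g_n(\theta^*)>0$ forces all $q_i>0$, so the logarithms in \eqref{eq:key} are finite.}

For (b), we may assume that $\varepsilon$ is smaller than every coordinate of $\theta^*$, so that $B=\{\theta\in\Theta:\|\theta-\theta^*\|\le\varepsilon\}$ is compact.
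We have just shown that $g_n<g_n(\theta^*)$ outside $B$.
The maximum of the continuous function $g_n$ on $B$ is therefore its maximum on $\Theta$.
\end{proof}

\end{document}
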